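# Cancelling the Spectral Amplitude Noise of a Soliton with a Weak Pilot

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fibre of length $L$ with distributed noise of spectral density $\epsilon^2$, the logarithm of the spectral amplitude of a soliton acquires a variance of order $\epsilon^2L^3$. We show that the transmitter and receiver alone can break this cubic law. The soliton is sent with a weak, data-independent frequency comb, whose phases record the noisy eigenvalue along the link. There is a small absolute constant $\theta>0$ such that, for $0<\delta<\gamma\le\theta$ and large $L$, a comb of energy at most $L^\gamma$ reduces the truncated mean-square error to $O(\epsilon^2L^{3-\gamma+\delta})$. This is proved for one soliton in the full stochastic nonlinear Schrödinger equation, with noise of bandwidth up to order $L^\theta$ and duration up to order $L^{1+\theta}$. The amplitude can thus be decoded polynomially beyond the Gordon–Haus distance $\epsilon^{-2/3}$. To first order in $\epsilon$ and for white noise, the exponent $3-\gamma$ is optimal among weak pilots and differentiable receivers that are exact without noise.

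## I. Introduction

A fibre with ideal distributed amplification is described, in normalised units, by the stochastic nonlinear Schrödinger equation (SNLSE)
$$jq_z=q_{tt}+2|q|^2q+j\epsilon G(t,z),\qquad 0\le z\le L,\tag{1}$$
where $j=\sqrt{-1}$ and $G$ is Gaussian noise. The nonlinear Fourier transform (NFT) [1], [2] assigns to a soliton an eigenvalue $\zeta$ and a spectral amplitude $Q$. Without noise, $\zeta$ is constant and $Q$ is multiplied by $e^{-4j\zeta^2z}$, so both can carry data.

Zhang and Chan [3] asked how reliable the second carrier is. In their model the eigenvalue noise $\Upsilon(z)=\zeta(z)-\zeta(0)$ accumulates in the exponent. For $\zeta(0)=j$, the leading terms are
$$\log Q(L)\approx\log Q(0)+4jL+8\int_0^L\Upsilon(z)\,dz.\tag{2}$$
Since $\Upsilon$ diffuses, the integral has variance of order $\epsilon^2L^3$. Its real part is the Gordon–Haus timing jitter [4], and its imaginary part is the Gordon–Mollenauer phase jitter [5]. Both reach order one at $L\sim\epsilon^{-2/3}$.

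This noise has been studied closely. Debussche and Gautier [6] proved large deviation bounds for the jitter. Correlations among noisy spectral data were examined in [7]–[9]. The known ways of changing the exponent 3 alter the link, for example with in-line filters or modulators [10], [11]. At the terminals, one can compensate dispersion after the link [12], or correct $Q$ using the received eigenvalue [13]. These methods gain a constant factor, because they use the endpoint $\Upsilon(L)$, whereas (2) depends on the whole path.

In this paper we make the fibre record the path. A wave that crosses a soliton receives a phase shift determined by the eigenvalue at the place of crossing. The same effect underlies quantum nondemolition measurement of solitons [14]. We let a long, weak pilot cross the soliton throughout the link, and recover the integral in (2) from the received phases.

Section II describes the results, and Section III collects background. Section IV constructs the scheme and bounds its error. Section V proves the converse. Sections VI and VII discuss the results and conclude. Three lemmas are proved in the appendices.

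## II. Contributions

Theorem 1 shows that, for small $\gamma>0$, a pilot of energy $L^\gamma$ lowers the exponent of the amplitude noise from $3$ to nearly $3-\gamma$. It holds for the SNLSE itself, with noise of large but finite bandwidth and duration, and uses no adiabatic or Gaussian approximation. In particular, it covers a range of distances with $\epsilon^2L^3\to\infty$. There the Gordon–Haus jitter is many pulse widths, and yet the decoding error tends to zero. We know of no earlier scheme that changes the cubic exponent in the unmodified channel.

Theorem 2 is a matching converse at first order in $\epsilon$. With a weak pilot of energy $E\ll L^{2/3}$, every differentiable receiver that is exact without noise has variance at least $c\epsilon^2L^3/(1+E)$. Within this class, the cubic law is unavoidable at bounded pilot energy, and our trade-off has the optimal exponent.

## III. Preliminaries

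### A. The Channel

We write (1) in Itô form,
$$dq=[-jq_{tt}+N(q)]\,dz+\epsilon\Phi\,dW,\qquad N(q)=-2j|q|^2q,\tag{3}$$
where $W$ is a standard circularly symmetric cylindrical Wiener process on $L^2(\mathbb R)$. White noise corresponds to $\Phi=I$. Put $\Lambda=L^\theta$.

**Definition 1.** The operator $\Phi$ is *admissible* if $\|\Phi\|\le1$ and it has a smooth, compactly supported kernel with
$$\int|\Phi(t,t')|^2dt'\le\Lambda\,\mathbf 1_{\{|t|\le\Lambda L\}}.$$

The main example is white noise passed through a unit-gain filter of bandwidth of order $\Lambda$, then windowed to $|t|\le\Lambda L$. This window is much longer than our signals. For admissible $\Phi$ and Schwartz input, (3) has a unique global solution [15]. By persistence of regularity and decay, its paths are continuous in the Schwartz class.

### B. The NFT and the Darboux Transformation

The scattering problem of a Schwartz signal $q$ is
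$$v_t=\begin{pmatrix}-j\lambda&q\\-\bar q&j\lambda\end{pmatrix}v.\tag{4}$$
Let $v^-\sim(1,0)^Te^{-j\lambda t}$ at $-\infty$ and $v^+\sim(0,1)^Te^{j\lambda t}$ at $+\infty$ be its Jost solutions, and let $a_q=\det[v^-,v^+]$. An eigenvalue is a zero $\zeta=\alpha+j\beta$ of $a_q$ with $\beta>0$. There $v^-=bv^+$. For a simple zero, $Q=b/a_q'(\zeta)$.

Suppose $\zeta$ is not an eigenvalue of $r$, and $b\ne0$. Form $u=v^--bv^+$ from the Jost solutions of $r$ at $\zeta$, and set
$$\mathcal D(r,\zeta,b)=r+4\beta\,u_1\bar u_2/|u|^2.$$
We use the following classical facts [2], [16].

**(D1)** The signal $q=\mathcal D(r,\zeta,b)$ has $a_q=a_r\cdot(\lambda-\zeta)/(\lambda-\bar\zeta)$ and norming constant $b$ at $\zeta$. Its other scattering data do not depend on $b$. Conversely, if $\zeta$ is a simple eigenvalue of $q$ with eigenfunction $v$, then $q=\mathcal D(r,\zeta,b)$ with the *remainder*
$$r=q+4\beta g,\qquad g=v_1\bar v_2/|v|^2.\tag{5}$$

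**(D2)** If $r(z)$ solves the noiseless equation, so does $\mathcal D(r(z),\zeta,be^{-4j\zeta^2z})$.

Call $r$ *weak* if $\sup_y\|r\|_{L^2(y,y+1)}\le c_*$, where $c_*$ is a small absolute constant fixed in Appendix A. That appendix also shows that a weak signal has no eigenvalue in $|\lambda-j|\le1/10$.

The transmitter fixes a weak Schwartz *pilot* $r_0(0)$, with noiseless evolution $r_0(z)$, and sends
$$q(0)=\mathcal D(r_0(0),j,e^s),\qquad s\in\mathbb C/2\pi j\mathbb Z,\quad|\mathrm{Re}\,s|\le1.\tag{6}$$
By (D1), $\log Q$ equals the message $s$ plus a known constant, and no other spectral datum depends on $s$. Other eigenvalues reduce to $j$ by scaling and a Galilean transformation.

### Notations

We write $\|\cdot\|$ for the $L^2$ norm in $t$, and $D$ for the real derivative with respect to $q$. The derivative of $N$ at $p$ is
$$V_pw=-j(4|p|^2w+2p^2\bar w).$$
Put $h^\sharp=e^{-|\cdot|/4}*|h|$. Fix a smooth even $\chi:\mathbb R\to[0,1]$, equal to 1 on $[-1,1]$ and supported in $[-2,2]$.

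The relation $A\lesssim B$ means $A\le CB$, with $C$ depending only on $\gamma,\delta$. The relation $A\preceq B$ means $A\lesssim\Lambda^{C'}B$, with $C'$ *absolute*. Only finitely many exponents $C'$ occur. We choose $\theta$ so small that each $\Lambda^{C'}$ is at most $L^{1/100}$, and we take $L$ large.

Let $S(z)=e^{-jz\partial_t^2}$. On an interval $J=[z_0,z_1]\subset[0,L]$, define
$$\|w\|_Y=\sup_J\|w(z)\|+\|w\|_{L^6(J\times\mathbb R)},\qquad\|f\|_*=L^{1/2}\|f\|_{L^2(J\times\mathbb R)},$$
$$\|w\|_X=\|w\|_Y+\sup_{z\ne z'}\Big(\frac L{|z-z'|}\Big)^{1/3}\|S(-z)w(z)-S(-z')w(z')\|.$$
The Strichartz inequality $\|S(\cdot)h\|_{L^6(\mathbb R^2)}\lesssim\|h\|$ [17] and interpolation give
$$\begin{gathered}\|S(\cdot)h\|_X\lesssim\|h\|,\qquad\Big\|\int_{z_0}^zS(z-z')f\,dz'\Big\|_X\lesssim\|f\|_*,\\ \|w\|_{L^3(J\times\mathbb R)}\le L^{1/4}\|w\|_Y,\qquad\|w\|_{L^4(J\times\mathbb R)}\le L^{1/8}\|w\|_Y.\end{gathered}\tag{7}$$

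## IV. A Pilot-Assisted Scheme

### A. Methodology

A pilot of energy $E$ reads the eigenvalue with an error of order $\epsilon\sqrt{L/E}$, while $\Upsilon$ has size $\epsilon\sqrt L$. We therefore need $E\gg1$, which raises two difficulties.

First, a single tone of that energy is modulationally unstable. We use many tones, each of power $1/L$.

Second, noise in the total power disturbs every tone by cross-phase modulation. We combine the tone phases with weights that annihilate polynomials in the frequency. This removes the common disturbance. It retains the soliton's phase shift, which has poles as a function of frequency.

### B. The Pilot and the Receiver

Fix $0<\delta<\gamma\le\theta$, and put
$$K=L^{\delta/3},\qquad M=\lceil L^{\gamma-2\delta/3}\rceil,\qquad T=KL,\qquad n=\lceil3/\delta\rceil.$$
For $1\le k\le M$, let $\omega_k=1+k/M$ and $e_k=e^{j(\omega_kt+\omega_k^2z)}$. Define
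$$A_k=L^{-1/2}\chi\Big(\frac{t+2\omega_kz}T\Big),\qquad\Pi=\sum_kA_k^2,\qquad p_k=A_ke^{j\psi_k}e_k,\qquad p=\sum_kp_k,$$
where
$$(\partial_z-2\omega_k\partial_t)\psi_k=2A_k^2-4\Pi,\qquad\psi_k(t,0)=0.\tag{8}$$
The pilot is the comb
$$r_0(0)=p(0)=L^{-1/2}\chi(t/T)\sum_ke^{j\omega_kt}.$$

Call a function an *envelope* if it is supported in $|t|\le3T$ and its $(t,z)$-derivatives of each order $m\le2$ are $\preceq L^{-m}$. Each $L^{1/2}A_ke^{j\psi_k}$ is an envelope. For an envelope $B$ and $k\neq l$, integration by parts over a line or half-line gives
$$\Big|\int Be_k\bar e_l\,dt\Big|\preceq1.\tag{9}$$
Hence $\|p\|^2\lesssim MK$, and the pilot has energy at most $L^\gamma$.

Equation (8) accounts for the resonant terms of $N(p)$. The other terms are removed by the corrector in
$$\tilde p=p+\sum_{m}\sum_{k,l\ne m}\frac{p_kp_l\bar p_m}{(\omega_m-\omega_k)(\omega_m-\omega_l)},$$
because of the identity
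$$x^2+y^2-\omega^2-(x+y-\omega)^2=-2(\omega-x)(\omega-y).\tag{10}$$
Substitution gives
$$|\tilde p-p|\preceq L^{-3/2},\qquad|\tilde p_z+j\tilde p_{tt}-N(\tilde p)|\preceq L^{-5/2},\tag{11}$$
with both functions supported in $|t|\le3T$.

For $\nu\in\mathbb C$, put
$$\varpi_\nu(\omega)=\frac{4\omega\,\mathrm{Im}\,\nu-8\,\mathrm{Re}\,\nu}{4+\omega^2}.$$
Choose real weights $c_k$ with $|c_k|\lesssim1$ such that, for $0\le m<n$ and all $\nu$,
$$\sum_kc_k\omega_k^m=0,\qquad\frac4M\sum_kc_k\omega_k\varpi_\nu(\omega_k)=\mathrm{Re}\,\nu.\tag{12}$$
Such weights exist. The functions $1,\omega,\dots,\omega^{n-1}$, $\omega/(4+\omega^2)$ and $\omega^2/(4+\omega^2)$ are linearly independent on $[1,2]$. Their Gram matrix, averaged over the $\omega_k$, therefore has an invertible limit. We can take $c_k$ to be a bounded combination of their values at $\omega_k$.

Taylor expansion in $2\omega_kz/T$ now gives
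$$\Big|\sum_kc_kA_k^2\Big|\lesssim\frac{M}{LK^n}\le\frac M{L^2}.\tag{13}$$

Replace each $A_k$ by $(1+\mu c_k)A_k$ throughout the definition of $\tilde p$, and let $\rho=(L/M)\,\partial_\mu\tilde p\,|_{\mu=0}$. Then
$$\rho=\frac LM\sum_k(c_k+j\dot\psi_k)p_k+\rho',\qquad|\rho'|\preceq L^{-1/2},\tag{14}$$
where $\dot\psi_k=\partial_\mu\psi_k$. By (8) and (13), $|\dot\psi_k|\lesssim1$. The bounds (11) also hold after differentiation in $\mu$. Together with (9), this yields
$$\|\rho\|\lesssim L\sqrt{K/M},\qquad|\rho|\preceq L^{1/2},\qquad\|\rho_z+j\rho_{tt}-V_{\tilde p}\rho\|\preceq L^{-1}.\tag{15}$$

Call this function $\rho^R$. Construct $\rho^I$ in the same way, with $\mathrm{Im}\,\nu$ on the right of (12). Below, $\rho$ denotes either of them. Define
$$\mathcal B_z(w)=\mathrm{Im}\int\overline{\rho^R(z)}\,w\,dt+j\,\mathrm{Im}\int\overline{\rho^I(z)}\,w\,dt.$$
The linearised equation preserves the form $\mathrm{Im}\int\bar\rho w$. Thus, if $w_z=-jw_{tt}+V_{\tilde p}w+f$, then (15) gives
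$$\Big|\frac d{dz}\mathcal B_z(w)-\mathcal B_z(f)\Big|\preceq L^{-1}\|w\|.\tag{16}$$

The receiver finds the eigenvalue $\zeta$ of $q(L)$ in $|\lambda-j|\le1/10$, together with $b$ and the remainder $r$. It outputs
$$\hat s=\log b-4jL-8L(\zeta-j)+8\,\mathcal B_L\big(r-r_0(L)\big).\tag{17}$$
If that disc does not contain exactly one eigenvalue, counted with multiplicity, it outputs 0. Neither terminal needs to know $\epsilon$ or $\Phi$.

### C. Three Lemmas

The first lemma controls the coordinates $(\zeta,b,r)$, with only polynomial dependence on the energy of the remainder.

**Lemma 1.** *Let a Schwartz signal $q$ have an eigenvalue $\zeta$ with $|\zeta-j|\le1/10$. Suppose that $r$ in (5) is weak, and put $E=\|r\|^2$. Choose $x$ with $|v_1(x)|=|v_2(x)|$, and let $\kappa=e^{-|t-x|/4}+r^\sharp$. Then $\zeta$ is simple, and $(\zeta,\log b,r)\in\mathbb C^2\times L^2$ depends smoothly on nearby signals in $L^2((1+t^2)dt)$. The following hold with absolute constants.*

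1. *$\kappa\lesssim1$, $\|\kappa\|^2\lesssim1+E$, and $|x|\lesssim1+E+\big|\log|b|\big|$.*
2. *$|D\zeta[h]|\lesssim h^\sharp(x)$ and $|D^2\zeta[h,h]|\lesssim h^\sharp(x)^2$.*
3. *As forms on $L^2$, both $D\log b$ and $D^2\log b$ have norm $\lesssim1+E+|x|$.*
4. *$Dr[h]=\mathcal Ah+\Gamma(D\zeta[h])$ for real-linear maps with $|\mathcal Ah|\lesssim|h|+h^\sharp$ and $|\Gamma(\nu)|\lesssim|\nu|\kappa$. Moreover,*
$$|D^2r[h,h]|\lesssim(h^\sharp)^2+h^\sharp(x)h^\sharp+h^\sharp(x)^2\kappa.$$
5. *For each $\nu\in\mathbb C$ there is a smooth curve of Schwartz signals through $q$, on which $r$ is constant and $\zeta$ has velocity $\nu$. Its tangent has norm $\lesssim|\nu|\sqrt{1+E}$.*

The second lemma says that an eigenvalue increment at distance $z$ is recorded with weight $z$.

**Lemma 2.** *In Lemma 1, suppose also that $|\zeta-j|\le L^{-1/3}$, $|x|\le L^{2/3}$, and $\|r-p(z)\|\le1$ for some $z\in[0,L]$. Then*
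$$\big|\mathcal B_z(Dr[h])-z\,D\zeta[h]\big|\lesssim L\sqrt{K/M}\,\|h\|.$$

The third lemma shows that the comb is stable. Let $P_k$ and $\tilde P_k$ be the Fourier multipliers with symbols $\chi(L^{2/3}(\omega-\omega_k))$ and $\chi(L^{1/3}(\omega-\omega_k))$. Put $[w]=\max_k\sup_J\|\tilde P_kw\|$.

**Lemma 3.** *Let $w$ and $F$ have finite $X$ norms on $J$.*

1. *If $w=F+\int_{z_0}^zS(z-z')(V_pw+f)\,dz'$ and $\|f\|_*\preceq L^{-1/12}\|w\|_X$, then*
$$\|w\|_X\preceq\|F\|_X,\qquad[w]\preceq[F]+L^{-1/12}\|F\|_X.$$
2. *For $N_2(w)=-j(4p|w|^2+2\bar pw^2)$,*
$$\Big|\int_J\mathcal B_z(N_2(w))\,dz\Big|\preceq L\|w\|_X\big([w]+L^{-1/12}\|w\|_X\big).$$

To apply part 1, note that if $\|u\|_Y,\|w\|_Y\le L^{-1/3}$, then (7) and $|p|\le ML^{-1/2}$ give
$$\|N(p+u+w)-N(p+u)-V_pw\|_*\lesssim(ML^{-1/12}+L^{-1/6})\|w\|_Y.\tag{18}$$
The same bound holds for $(V_{p+u}-V_p)w$, with no restriction on $w$.

Take $u=\tilde p-p$ and $w=r_0-\tilde p$. By (11), the initial value and the residual contribute $\|F\|_X\preceq L^{-1}$. Lemma 3 and continuity in $z_1$ then give, on $[0,L]$,
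$$\|r_0-p\|_Y+\|\tilde p-p\|_Y\preceq L^{-1}.\tag{19}$$
In particular, the pilot remains weak along the link.

### D. The Error of the Receiver

**Theorem 1.** *There is an absolute $\theta>0$ with the following property. Let $0<\delta<\gamma\le\theta$ and $L\ge L_0(\gamma,\delta)$. The pilot above has energy at most $L^\gamma$ and peak amplitude at most $L^{\gamma-1/2}$. For every $\epsilon>0$, every admissible $\Phi$ and every input (6), the receiver (17) satisfies*
$$\mathrm E\min\{1,|\hat s-s|^2\}\le C(\gamma,\delta)\,\epsilon^2L^{3-\gamma+\delta},$$
*where the error is taken modulo $2\pi j$.*

*Proof of Theorem 1.* Put $\sigma^2=\epsilon^2L^3K/M\le\epsilon^2L^{3-\gamma+\delta}$. We may assume $\sigma\le1$, so that $\epsilon L^{3/2}\preceq1$.

*1) Exact equations.* Let $\Upsilon=\zeta-j$ and $w=r-r_0$. Both vanish at $z=0$. Let $\tau$ be the first distance at which
$$|\Upsilon|=L^{-1/3},\quad\text{or}\quad\big|\log|b|\big|=L^{1/2},\quad\text{or}\quad\|w\|_{Y[0,z]}=L^{-1/3},$$
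and set $\tau=L$ if there is none.

Before $\tau$ the remainder is weak. Weakness passes to limits, so by Lemma 1 the coordinates continue up to and including $\tau$. On $[0,\tau]$ we have $E\preceq1$ and $|x|\preceq L^{1/2}$, and Lemma 2 applies. Itô's formula and (D2) give
$$\begin{aligned}d\Upsilon&=\epsilon D\zeta[\Phi dW]+\epsilon^2I_\zeta\,dz,\\ d\log b&=(4j+8\Upsilon-4j\Upsilon^2)\,dz+\epsilon D\log b[\Phi dW]+\epsilon^2I_b\,dz,\\ dw&=[-jw_{tt}+N(r)-N(r_0)]\,dz+\epsilon Dr[\Phi dW]+\epsilon^2I_r\,dz.\end{aligned}\tag{20}$$
Here $I_\zeta=\frac14\sum_eD^2\zeta[\Phi e,\Phi e]$, summed over a real orthonormal basis of $L^2$, and likewise for $I_b$ and $I_r$.

Admissibility implies
$$\sum_e((\Phi e)^\sharp)^2\lesssim\Lambda(\mathbf 1_{|t|\le\Lambda L})^\sharp.$$
Lemma 1 therefore gives
$$\begin{gathered}|I_\zeta|\preceq1,\qquad|I_b|\preceq L^{3/2},\qquad\|I_r\|\preceq L^{1/2},\\ \|Dr\circ\Phi\|_{HS}^2\preceq L,\qquad\|\tilde P_kDr\circ\Phi\|_{HS}^2\preceq L^{2/3}.\end{gathered}\tag{21}$$
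For the last bound, $Dr\circ\Phi$ differs from $\mathbf 1_{|t|\le2\Lambda L}\mathcal A\Phi$ by an operator of Hilbert–Schmidt norm $\preceq1$. Also $\|\mathcal A\Phi\|\lesssim1$ and $\|\tilde P_k\mathbf 1_{|t|\le2\Lambda L}\|_{HS}^2\preceq L^{2/3}$.

*2) Moment bounds.* Let $Z=\int_0^zS(z-z')\Psi\,dW$, where $\Psi$ is predictable and $\|\Psi\|_{HS}\le H$. Then $\|Z\|_X$ has $L^6(\Omega)$ norm $\lesssim HL^{1/2}$. The supremum and Hölder parts follow from the Burkholder inequality and Kolmogorov's criterion. For the remaining part, apply Burkholder at each $(z,t)$, followed by Minkowski and Strichartz:
$$\mathrm E\|Z\|_{L^6}^6\lesssim\mathrm E\Big(\int_0^L\sum_e\|S(\cdot-z')\Psi(z')e\|_{L^6}^2dz'\Big)^3\lesssim(LH^2)^3.$$

Let $F$ be the Duhamel integral of the last two terms of $dw$, with integrands stopped at $\tau$. By (21), we have $\|F\|_X\preceq\epsilon L$ and $[F]\preceq\epsilon L^{5/6}$ in $L^4(\Omega)$. Apply (18), (19) and Lemma 3 pathwise on $[0,\tau]$. Together with the first line of (20), they give
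$$\sup|\Upsilon|\preceq\epsilon L^{1/2},\qquad\|w\|_X\preceq\epsilon L,\qquad[w]\preceq\epsilon L^{11/12}\qquad\text{in }L^4(\Omega).\tag{22}$$
The second line of (20) gives
$$\sup_{z\le\tau}\Big|\log b(z)-s-4jz-8\int_0^z\Upsilon\Big|\preceq\epsilon L\qquad\text{in }L^2(\Omega).\tag{23}$$
Chebyshev's inequality, applied to the three stopping conditions, yields
$$\mathrm P(\tau<L)\preceq\epsilon^2(L^{5/3}+L^2+L^{8/3}).$$
Hence $\mathrm P(\tau<L)\lesssim\sigma^2$.

*3) The recorded integral.* Put $u=|r_0-p|+|\tilde p-p|$. Pointwise,
$$|N(r)-N(r_0)-V_{\tilde p}w-N_2(w)|\lesssim|p|\,u\,|w|+(u+|w|)^2|w|.$$
By (7), (15) and (19), the integral of the right side against $|\rho|$ is
$$\preceq\|w\|_Y+L^{5/4}(L^{-1}+\|w\|_Y)^2\|w\|_Y\preceq\|w\|_Y+L^{11/12}\|w\|_Y^2.\tag{24}$$
Combining (16) and (20), we obtain
$$\mathcal B_\tau(w(\tau))-\int_0^\tau z\,d\Upsilon=\epsilon\int_0^\tau(\mathcal B_z\circ Dr-zD\zeta)[\Phi dW]+\mathcal E.\tag{25}$$
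The term $\mathcal E$ collects the error in (16), the terms bounded in (24), the $N_2$ term and the Itô corrections. By Lemma 3, (21) and (22), its $L^2(\Omega)$ norm is
$$\preceq\epsilon L+\epsilon^2L^{3-1/12}+\epsilon^2L^{5/2}\preceq\epsilon L^{3/2-1/12}.$$
It is therefore $\lesssim\sigma$. By Lemma 2 and $\|\Phi\|\le1$, the stochastic integral on the right of (25) has variance $\lesssim\sigma^2$.

*4) Cancellation.* If $\tau=L$, the remainder at the output is weak, so the receiver finds the correct eigenvalue. Since $\int_0^Lz\,d\Upsilon=L\Upsilon(L)-\int_0^L\Upsilon\,dz$, we have
$$\hat s-s=\Big(\log b(L)-s-4jL-8\int_0^L\Upsilon\Big)+8\Big(\mathcal B_L(w(L))-\int_0^Lz\,d\Upsilon\Big).$$
The theorem follows from (23), (25) and the bound on $\mathrm P(\tau<L)$. ∎

**Corollary 1.** *In the setting of Theorem 1, let $s$ be uniformly distributed. Then, in nats,*
$$I(s;q(L))\ge\log\frac1{\epsilon^2L^3}+(\gamma-\delta)\log L-C(\gamma,\delta).$$
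*If $L=\epsilon^{-\varkappa}$ with $2/3\le\varkappa<2/(3-\theta)$, then for suitable $\gamma,\delta$ the error tends to zero in probability and $I(s;q(L))\to\infty$ as $\epsilon\to0$.*

*Proof.* Clip $\mathrm{Re}\,\hat s$ to $[-1,1]$. The squared error is then at most $4+\pi^2$, so its mean $m$ is $\lesssim\epsilon^2L^{3-\gamma+\delta}$. The Gaussian entropy bound gives $I\ge\log4\pi-\log(\pi em)$. For the last claim, take $\gamma=\theta$ and $\delta$ small. ∎

## V. The Optimal Exponent at First Order

Fix a pilot and a message $s$. Call a receiver *regular* if it returns $s'$ from the noiseless output for every $s'$ near $s$, and is continuously differentiable there in some weighted Sobolev norm. It may use the entire received waveform.

Let $\ell_z[h]$ be the derivative of its estimate when a Schwartz perturbation $h$ is injected at distance $z$. Under white noise, the first-order error is $\epsilon\int_0^L\ell_z[dW]$. Its variance is $\epsilon^2\mathcal V$, where
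$$\mathcal V=\frac12\int_0^L\big(\|\mathrm{Re}\,\ell_z\|^2+\|\mathrm{Im}\,\ell_z\|^2\big)dz.$$
The norms are those of functionals on $L^2$, and may be infinite.

**Theorem 2.**

1. *There is an absolute $c>0$ such that the following holds. If a pilot of energy $E$ remains weak on $[0,L]$ and $1+E\le cL^{2/3}$, then every regular receiver has $\mathcal V\ge cL^3/(1+E)$. This holds separately for the magnitude and the phase.*
2. *The scheme of Theorem 1 has $\mathcal V\lesssim L^{3-\gamma+\delta}$.*

*Consequently, for $0<\gamma\le\theta$, the infimum of $\mathcal V$ over regular receivers and pilots of energy at most $L^\gamma$ that remain weak is $L^{3-\gamma+o(1)}$.*

*Proof of Theorem 2.* 1) Let $f(\zeta,y)$ be the estimate made from the output $\mathcal D(r_0(L),\zeta,e^y)$. By regularity, $\partial_yf$ is the identity at the noiseless point.

At distance $z$, let $h$ be the tangent in part 5 of Lemma 1, with $|\nu|=1$. By (D2), the estimate along that curve is $f(\zeta,\log b-4j\zeta^2(L-z))$. Hence
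$$\ell_z[h]=\partial_\zeta f[\nu]+8(L-z)\nu+D\log b[h].$$
The first term does not depend on $z$. Since $|b|=|e^s|$, Lemma 1 bounds the last term by $C(1+E)^{3/2}$, and $\|h\|$ by $C\sqrt{1+E}$.

A real affine function of slope $-8$ has $L^2(0,L)$ norm at least $2L^{3/2}$. Taking $\nu=1$ gives
$$\Big(\int_0^L\|\mathrm{Re}\,\ell_z\|^2dz\Big)^{1/2}\ge\frac{2L^{3/2}-C(1+E)^{3/2}L^{1/2}}{C\sqrt{1+E}}.$$
Taking $\nu=j$ gives the same bound for $\mathrm{Im}\,\ell_z$.

2) The receiver (17) is regular by Lemma 1 and (D2). An injection $h$ at distance $z$ changes the remainder by the solution $w$ of the equation linearised at $r_0$, with $w(z)=Dr[h]$. Lemma 3 gives $\|w\|_X\preceq\|h\|$ on $[z,L]$. By (16) and the terms of (24) that are linear in $w$,
$$|\mathcal B_L(w(L))-\mathcal B_z(w(z))|\preceq\|h\|.$$
Differentiating (17) gives
$$\ell_z[h]=D\log b[h]+8\big(\mathcal B_L(w(L))-zD\zeta[h]\big).$$
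By Lemmas 1 and 2, $|\ell_z[h]|\lesssim L\sqrt{K/M}\,\|h\|$, which proves the bound. The final statement follows because $\delta$ is arbitrary. ∎

## VI. Discussions

Equation (23) confirms, for these inputs, the mechanism proposed in [3]: the main noise in the norming constant is the integrated eigenvalue noise. Equation (25) shows that the same integral appears in the rest of the nonlinear spectrum, and this correlation is what permits cancellation. The arrival time of the soliton still jitters. Only the estimate of the transmitted amplitude is corrected.

The results have several restrictions.

- We treat one soliton, and the pilot lasts for a time longer than $L$. We claim no gain in spectral efficiency for a stream of symbols.
- The constant $\theta$ is small, and we have not evaluated it. A formal count suggests that the mechanism persists up to energy $L^{1/2}$, where four-wave mixing between tones stops being perturbative. We have no proof in that range.
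- Theorem 1 requires finite noise bandwidth and duration. The converse is a first-order statement, and does not cover pilots of amplitude comparable to the soliton.

## VII. Conclusions

The cubic growth of spectral amplitude noise is not an intrinsic limit of the passive fibre. For one soliton and admissible noise, a weak comb extends decoding polynomially beyond the distance $\epsilon^{-2/3}$. At first order, among weak pilots and regular receivers, the optimal exponent at pilot energy $L^\gamma$ is $3-\gamma$ for all small $\gamma>0$. Extensions to $N$-solitons and to larger pilot energies remain to be studied.

## Appendix A: Proof of Lemma 1

*Localisation.* Write $\cos\vartheta=(|v_1|^2-|v_2|^2)/|v|^2$, with $\vartheta\in[0,\pi]$. From (4) and (5),
$$\begin{gathered}(\log|v|)_t=\beta\cos\vartheta,\qquad|\vartheta_t-2\beta\sin\vartheta|\le2|r|,\\ g_t=-2j\alpha g+(2\beta g-r)\cos\vartheta.\end{gathered}\tag{26}$$
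The angle tends to $0$ at $-\infty$ and to $\pi$ at $+\infty$, so $x$ exists.

Put $\vartheta_*=\vartheta$ for $t\le x$ and $\vartheta_*=\pi-\vartheta$ for $t\ge x$. While $\vartheta_*\le2\pi/3$, its derivative in the direction away from $x$ is at most $-0.7\vartheta_*+2|r|$. Take $c_*$ so small that $2r^\sharp\le1/4$. By continuity,
$$\vartheta_*\le\tfrac\pi2e^{-0.7|t-x|}+2r^\sharp<2\pi/3$$
everywhere. Thus $|g|\lesssim\vartheta_*\lesssim\kappa$, and
$$|v(t')|^2\lesssim e^{-|t-t'|}|v(t)|^2\quad\text{when $t$ lies between $x$ and $t'$}.\tag{27}$$

The angle of the left Jost solution of $r$, at any $|\lambda-j|\le1/10$, obeys the same differential inequality forwards from $-\infty$. It stays below $\pi/2$, so $\lambda$ is not an eigenvalue of $r$.

Integrating the first identity in (26) gives $\log|b|=2\beta x+O(\|\kappa\|^2)$. This and Young's inequality prove part 1.

*Matching.* Freeze $x$. For nearby $(q,\lambda)$, put $f_-=v^-_2/v^-_1$ on $t\le x$ and $f_+=v_1^+/v_2^+$ on $t\ge x$. By the Volterra equations for the Jost solutions, these depend smoothly on $(q,\lambda)$, with values in $L^2\cap L^\infty$. At the base point $|f_\pm|\lesssim\kappa$. They satisfy
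$$\partial_tf_-=-\bar q+2j\lambda f_--qf_-^2,\qquad\partial_tf_+=q-2j\lambda f_++\bar qf_+^2.\tag{28}$$
The linearisations, integrated from $-\infty$ and $+\infty$, have kernels $v_1(t')^2/v_1(t)^2$ and $v_2(t')^2/v_2(t)^2$. By (27), both are $O(e^{-|t-t'|})$.

The eigenvalue condition is $f_-(x)f_+(x)=1$, and
$$\partial_\lambda(f_-f_+)(x)=2j\int\frac{v_1v_2(t)}{v_1v_2(x)}\,dt.\tag{29}$$
Direct substitution shows that $u=(\bar v_2,-\bar v_1)^T/|v|^2$ solves (4) for $r$ at $\zeta$. If $r=0$, the integrand in (29) is $\mathrm{sech}^2(2\beta(t-x))$. As $c_*\to0$, Gronwall's inequality for $u$ gives convergence to this function, uniformly on bounded intervals about $x$. The tails are controlled by (27). So (29) has modulus at least 1 when $c_*$ is small. Simplicity follows, and the implicit function theorem gives smoothness.

*Derivatives.* Let dots denote derivatives along $q+\mu h$, with $\lambda=\zeta(\mu)$. For $f=f_-$, the linearised equations for $\dot f$ and $\ddot f$ have the sources
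$$-\bar h-hf^2+2j\dot\zeta f\qquad\text{and}\qquad-2q\dot f^2-4hf\dot f+4j\dot\zeta\dot f+2j\ddot\zeta f.$$
The sources for $f_+$ have the same form. The functions $h^\sharp$ and $\kappa$ change by a factor of at most $e^{|t-t'|/4}$ between $t$ and $t'$. Also, $q$ is uniformly locally integrable. The kernel bound and (29) therefore give, in turn,
$$|\dot\zeta|\lesssim h^\sharp(x),\qquad|\dot f_\pm|\lesssim h^\sharp+h^\sharp(x)\kappa,$$
$$|\ddot\zeta|\lesssim h^\sharp(x)^2,\qquad|\ddot f_\pm|\lesssim(h^\sharp)^2+h^\sharp(x)h^\sharp+h^\sharp(x)^2\kappa.$$
This proves part 2.

Part 4 follows from $r=q+4\beta g$, where $g=\bar f_-/(1+|f_-|^2)$ on the left and $g=f_+/(1+|f_+|^2)$ on the right. Here $\mathcal A$ and $\Gamma$ are the partial derivatives of this expression in $q$ and $\lambda$.

Integration of (4) gives
$$\log b=-2j\zeta x+\log f_-(x)+\int_{-\infty}^xqf_-\,dt-\int_x^\infty\bar qf_+\,dt.$$
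Differentiating, and using $\|q\|\lesssim\sqrt{1+E}$, proves part 3.

For part 5, let $u(\cdot,\lambda)$ solve (4) for $r$, with its value at $x$ held fixed. Take the curve $r+4(\mathrm{Im}\,\lambda)u_1\bar u_2/|u|^2$. It has the form $\mathcal D(r,\lambda,b(\lambda))$ for $\lambda$ near $\zeta$. Integrate the linearised Riccati equations for $u_2/u_1$ on the right and $u_1/u_2$ on the left, starting at $x$. Since $|u|=1/|v|$, their kernels are again $O(e^{-|t-t'|})$. The tangent is therefore $O(|\nu|\kappa)$ pointwise. ∎

## Appendix B: Proof of Lemma 2

Let $|\nu|=1$. Write $\approx$ for equality up to a function of $L^2$ norm $\lesssim1$ on the half-line considered. We have $\|r-p\|\le1$, $\|p\|_\infty\|\kappa\|\lesssim1$ and $|\zeta-j|\,\|\kappa\|\lesssim1$. Hence $\kappa^2$, $\kappa r$, $\kappa q$ and $(\zeta-j)\kappa$ are all $\approx0$.

On $t<x$, put $y=\overline{\nu\,\partial_\lambda f_-}$. Then (26) and (28) give
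$$g_t\approx2g-p,\qquad y_t\approx-2y-2j\bar\nu g,\qquad\Gamma(\nu)\approx4(\mathrm{Im}\,\nu)g+4y.$$
Integrate the first equation backwards from $x$, and the second forwards from $-\infty$. Both directions are stable. Derivatives of the envelopes contribute $\preceq L^{-1}$ in $L^2$. Thus
$$g\approx\sum_k\frac{p_k}{2-j\omega_k},\qquad y\approx\sum_k\frac{-2j\bar\nu\,p_k}{4+\omega_k^2}.$$

On $t>x$, put $y=\nu\,\partial_\lambda f_+$. Now $g_t\approx-2g+p$ and $y_t\approx2y-2j\nu g$, and the formula for $\Gamma$ is unchanged. Integrating forwards from $x$ and backwards from $+\infty$, respectively, gives
$$g\approx\sum_k\frac{p_k}{2+j\omega_k},\qquad y\approx\sum_k\frac{2j\nu\,p_k}{4+\omega_k^2}.$$

On the whole line, therefore,
$$\Gamma(\nu)\approx j\,\mathrm{sgn}(x-t)\sum_k\varpi_\nu(\omega_k)p_k.$$
Pair this with (14). The errors hidden in $\approx$ cost $O(\|\rho\|)$. By (9), the off-diagonal terms cost $\preceq1$, as does $\rho'$.

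Since $\chi$ is even and $|x+2\omega_kz|\le T$,
$$\int\mathrm{sgn}(x-t)A_k^2\,dt=\frac{2x+4\omega_kz}L.$$
The diagonal terms thus sum to $M^{-1}\sum_kc_k\varpi_\nu(\omega_k)(2x+4\omega_kz)$. By (12) and (15),
$$\mathcal B_z(\Gamma(\nu))=z\nu+O(L\sqrt{K/M}).$$
Finally, $\|\mathcal Ah\|+|D\zeta[h]|\lesssim\|h\|$, which gives the claim. ∎

## Appendix C: Proof of Lemma 3

*Averaging.* Let $B$ be an envelope and let $k\ne l$. We claim that each of
$$Be_k\bar e_l(1-P_l)w,\qquad Be_ke_l\overline{(1-P_k-P_l)w},\qquad Be_k^2\,\overline{(1-\tilde P_k)w}\tag{30}$$
has inner product $\preceq L^{11/12}\|w\|_X\|u\|_X$ with any $u$ on $J\times\mathbb R$.

Cut $J$ into $O(L^{1/4})$ intervals of length at most $L^{3/4}$. On each, freeze $S(-z)w$, $S(-z)u$ and $B$ in $z$. By the Hölder part of the norm, the total error has the claimed size.

Expand $B=\int\hat B(\omega')e^{j\omega't}d\omega'$. By Cauchy–Schwarz, $\int|\hat B|(1+L|\omega'|)d\omega'\preceq1$. So the frequencies $|\omega'|>L^{-3/4}$ may also be discarded.

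For each remaining $\omega'$, the component of $w$ at frequency $\omega$ carries a factor $e^{j\Omega z}$. By (10), and up to $O(|\omega'|(1+|\omega|))$, the three values of $-\Omega/2$ are
$$(\omega_l-\omega)(\omega_l-\omega_k),\qquad(\omega-\omega_k)(\omega-\omega_l),\qquad(\omega-\omega_k)^2.$$
On the supports of the respective multipliers, each has modulus $\gtrsim L^{-2/3}(1+|\omega|)/M$. Every $z$-integral is thus $O(ML^{2/3})$. Cauchy–Schwarz in $\omega$ and summation over the intervals prove the claim.

*Part 1.* Apart from terms of the form $L^{-1}\times$(30), the expression $V_pw$ equals $-4j\Pi w+\mathcal Rw$, where
$$\mathcal Rw=-j\sum_k\Big(8p_k\sum_{l\ne k}\mathrm{Re}(\bar p_lP_lw)+2p_k^2\,\overline{\tilde P_kw}\Big).$$
Put $\eta=L^{-1/12}(\|w\|_X+\|F\|_X)$ and $m=[F]+\eta$. Let $y$ be the Duhamel integral of $-4j\Pi w+\mathcal Rw$, so that $y(z_0)=0$.

Testing (30) against free waves on $[z_0,z]$ shows that $w=F+y+d$, with $\sup\|d\|\preceq\eta$. The contribution of $f$ is included in $d$. Therefore
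$$y_z=-jy_{tt}-4j\Pi y+\mathcal Ry+f_1,\qquad f_1=(-4j\Pi+\mathcal R)(F+d).\tag{31}$$

The convolution kernels of $P_k$ and $\tilde P_k$ have first moments $O(L^{2/3})$. Their commutators with an envelope, or with $e^{j\psi_k}$, thus have norm $\preceq L^{-1/3}$. Since $P_k=P_k\tilde P_k$, it follows that
$$\|P_kf_1\|+\|\tilde P_kf_1\|\preceq m/L.$$
After commuting envelopes, $P_k$ and $\tilde P_k$ annihilate every summand of $\mathcal R$ except the $k$th.

Set $y_k=e^{-j\psi_k}\bar e_kP_ky$, and let $P_0$ have symbol $\chi(L^{2/3}\omega)$. The second derivative of $\bar e_kP_ky$ has norm $O(L^{-4/3}\|y\|)$. By (8) and (31), up to an error $\preceq m/L$ in $L^2$,
$$\begin{aligned}(\partial_z-2\omega_k\partial_t)y_k&=j(4\Pi-2A_k^2)y_k-4j\Pi y_k-2jA_k^2\bar y_k-8j\sum_{l\ne k}P_0(A_kA_l\,\mathrm{Re}\,y_l)\\&=-4jA_k^2\,\mathrm{Re}\,y_k-8j\sum_{l\ne k}P_0(A_kA_l\,\mathrm{Re}\,y_l).\end{aligned}$$
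The operator $P_0$ preserves real functions. The right side is thus purely imaginary and depends only on real parts. This triangular structure prevents exponential growth in $M$. Integration along characteristics gives first $\|\mathrm{Re}\,y_k\|\preceq m$, and then $\|P_ky\|=\|y_k\|\preceq m$.

Next apply $\tilde P_k$ to (31). Since $\Pi$ is real,
$$\frac d{dz}\|\tilde P_ky\|-\frac2L\|\tilde P_ky\|\preceq\frac mL.$$
Gronwall's inequality gives $[y]\preceq m$. Hence $\|\mathcal Ry\|\preceq m/L$, and the $L^2$ estimate for (31) gives $\sup\|y\|\preceq\|F\|_X+\eta$.

Finally, by (7),
$$\|w\|_X\preceq\|F\|_X+\sup\|w\|+\eta\preceq\|F\|_X+\eta.$$
Absorbing $\eta$ proves the first bound. The second follows from $[w]\preceq m$.

*Part 2.* We have
$$\mathrm{Im}(\bar\rho N_2(w))=-\mathrm{Re}(4\bar\rho p|w|^2+2\rho p\bar w^2).$$
Insert (14). The term $\rho'$ contributes $\preceq\|w\|_Y^2$. The diagonal part of $\mathrm{Re}(\bar\rho p)$ is $(L/M)\sum_kc_kA_k^2$, so by (13) it contributes $\lesssim\|w\|_Y^2$.

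Every other term is a function in (30) paired with $w$, plus a term containing $P_kw$ or $\tilde P_kw$. These contribute $\preceq L^{11/12}\|w\|_X^2$ and $\preceq L[w]\|w\|_X$, respectively. ∎
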